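# A short proof of global convergence for a null-space primal-dual interior-point algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Liu and Yuan's global convergence theorem for their null-space interior-point algorithm with a fixed barrier parameter. We keep their assumptions: bounded primal iterates, bounded approximate Hessians satisfying a uniform curvature condition, and two conditions on the range-space steps. The problem functions need only be once continuously differentiable, and no constraint qualification is imposed. In an infinite run, either the penalty parameter is eventually constant and all limit points are Karush-Kuhn-Tucker points of the barrier problem, or some limit point is an infeasible stationary point or a Fritz-John point of the original problem. The proof consists of two elementary lemmas and a compactness argument. It needs neither a uniform lower bound on the step-sizes nor a bound on the multipliers.

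**Key words:** Global convergence, null-space technique, primal-dual interior-point methods, Fritz-John points, infeasible stationary points

## 1. Introduction

Let $f:\Re^n\to\Re$, $g:\Re^n\to\Re^{m_I}$ and $h:\Re^n\to\Re^{m_E}$ be continuously differentiable. An interior-point method for the program

$$\min\ f(x)\quad\text{s.t.}\quad g(x)\le 0,\ \ h(x)=0 \tag{1.1}$$

introduces slack variables $y>0$ and, for a parameter $\mu>0$, works on the barrier problem

$$\min\ f(x)-\mu\sum_{i=1}^{m_I}\ln y_i\quad\text{s.t.}\quad g(x)+y=0,\ \ h(x)=0. \tag{1.2}$$

Three kinds of stationary points occur below. All are described by the equation

$$\theta\nabla f(x)+\nabla g(x)u+\nabla h(x)v=0. \tag{1.3}$$

- $x$ is a *Karush-Kuhn-Tucker (KKT) point* of (1.2) if $y=-g(x)>0$, $h(x)=0$, and (1.3) holds with $\theta=1$ and some $(u,v)$ such that $y_iu_i=\mu$ for all $i$.
- $x$ is a *singular Fritz-John point* of (1.1) if it is feasible and (1.3) holds with $\theta=0$ and some $(u,v)\ne0$ such that $u\ge0$ and $u_ig_i(x)=0$ for all $i$. Such a point is in particular a Fritz-John point.
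- $x$ is an *infeasible stationary point* of (1.1) if $(u,v)=(g(x)_+,h(x))$ is nonzero and satisfies (1.3) with $\theta=0$, where $g_+=\max\{g,0\}$. Equivalently, $x$ is infeasible and stationary for the $\ell_2$ norm of the constraint violations.

Line search methods that impose the linearized constraints of (1.2) exactly can stall at a point of none of these kinds (Wächter and Biegler [11]). One remedy is to relax the linearization by a range-space step. It was used with trust regions by Byrd, Gilbert and Nocedal [2], and with line searches by Liu and Sun [8]. A penalty approach with similar guarantees is due to Chen and Goldfarb [3].

Liu and Yuan [9] extended the method of [8] to indefinite Hessian approximations and rank-deficient equality constraints. Their main global convergence result, [9, Theorem 4.9], is the subject of this paper. Its proof goes through eight lemmas, and refers to [2, 8] for the boundedness of the slacks and to [8] for a line search estimate. Related results were obtained for inexact methods by Curtis, Nocedal and Wächter [5] and Curtis, Schenk and Wächter [6] (see also the recent work [4]), and for a relaxation method by Liu and Dai [7]. Those results concern other algorithms, and we know of no earlier proof of the theorem besides the one in [9].

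We prove the theorem under the assumptions of [9], except that second derivatives are no longer required. The argument is simpler in four places.

1. The slack variables are bounded by a single inequality, because the reduction demanded of the range-space step cannot exceed the residual itself. This replaces the merit function argument with a varying penalty parameter used in [2, 7, 8].
2. One scalar product controls both the null-space step and the penalty update. We need no null-space basis, no comparison of quadratic programs and no estimate involving multipliers.
3. The line search is examined only at a limit point. This removes the second-order estimates, the uniform lower bound on the step-sizes, and the separate proof that the directions tend to zero.
4. The multipliers are normalized before taking limits. This also settles a point passed over in [9, (4.27)], where a limit of the equality multipliers is used although their boundedness has not been shown.

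Several ingredients are borrowed. The scaling and the reset of the slacks go back to [2]. Lemma 4.3 condenses the last part of the proof in [9], and our curvature estimate starts from [9, (4.2)]. Separating the cases of bounded and unbounded penalty parameters is customary, as in [8]. The subsequence treatment of the Armijo rule is classical (see [1, Section 1.2]), as is the normalization of multipliers (see [10]). None of these results is assumed in our proof. We do not revisit the outer algorithm or the local convergence analysis of [9].

Sections 2 and 3 describe the steps and the algorithm. Section 4 contains the whole proof, and Section 5 concludes.

Norms are Euclidean, $e$ is the vector of ones, $Y=\operatorname{diag}(y)$ and $U=\operatorname{diag}(u)$. The columns of $\nabla g$ and $\nabla h$ are the constraint gradients. An index $k$ or a star denotes evaluation at the $k$th iterate or at a limit point.

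## 2. The range-space and null-space steps

**2.1. The two steps.** Put $z=(x,y)$. Let $b(z)$ be the objective of (1.2), and let $r(z)=(g(x)+y,\,h(x))$ and $q=\nabla b$. Given $u>0$ and an approximate Hessian $B$, set

$$R=\nabla r=\begin{bmatrix}\nabla g&\nabla h\\ I&0\end{bmatrix},\qquad Q=\begin{bmatrix}B&0\\0&Y^{-1}U\end{bmatrix},\qquad P=\begin{bmatrix}I&0\\0&Y\end{bmatrix}.$$

A *range-space step* is a vector $d_p$ such that

$$\Delta:=\|r\|-\|r+R^Td_p\|\ \ge\ \kappa_1\frac{\|PRr\|^2}{\|r\|},\qquad \|P^{-1}d_p\|\le\kappa_2\|Rr\|, \tag{2.1}$$

where $\kappa_1,\kappa_2>0$. If $r=0$, this is understood as $d_p=0$ and $\Delta=0$. The search direction $d=(d_x,d_y)$ and a multiplier $\lambda$ are any solution of

$$Qd+R\lambda=-q,\qquad R^Td=R^Td_p. \tag{2.2}$$

The difference $d-d_p$ is the *null-space step*.

**2.2. The scaled form.** Define $p=P^{-1}d_p$, $t=P^{-1}(d-d_p)$ and

$$A=PR=\begin{bmatrix}\nabla g&\nabla h\\ Y&0\end{bmatrix},\qquad W=PQP=\begin{bmatrix}B&0\\0&YU\end{bmatrix},\qquad a=Pq=\begin{bmatrix}\nabla f\\-\mu e\end{bmatrix}.$$

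Then (2.2) becomes

$$W(p+t)+A\lambda=-a,\qquad A^Tt=0. \tag{2.3}$$

## 3. The inner algorithm

The merit function and the change in its linear model are

$$\phi(z;\rho)=b(z)+\rho\|r(z)\|,\qquad \pi(z,d;\rho)=q(z)^Td+\rho\big(\|r(z)+R(z)^Td\|-\|r(z)\|\big).$$

At iteration $k$ the penalty parameter is required to satisfy

$$\pi(z^k,d^k;\rho)\le-(1-\tau)\rho\Delta_k-\tfrac12\,(t^k)^TW_kt^k. \tag{3.1}$$

The left-hand side equals $(a^k)^T(p^k+t^k)-\rho\Delta_k$, so (3.1) is equivalent to

$$\omega_k:=(a^k)^T(p^k+t^k)+\tfrac12\,(t^k)^TW_kt^k\ \le\ \tau\rho\Delta_k. \tag{3.2}$$

**Algorithm 3.1** *(The algorithm of [9] for problem (1.2))*

**Step 1** Choose $x^0$, $y^0>0$, $u^0>0$, $\rho_0>0$, and constants $\xi,\tau\in(0,1)$, $\sigma\in(0,1/2)$, $0<\gamma_1<1<\gamma_2$. Set $k=0$.

**Step 2** Stop if $A_kr^k=0$ and $r^k\ne0$.

**Step 3** Choose $B_k$ and a range-space step $d_p^k$. Compute $d^k$ and $\lambda^k$ from (2.2).

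**Step 4** If (3.2) holds with $\rho=\rho_k$, set $\rho_{k+1}=\rho_k$. Otherwise choose $\rho_{k+1}\ge2\rho_k$ for which it holds.

**Step 5** Let $\alpha_k$ be the largest $\alpha\in(0,1]$ such that

$$y^k+\alpha d_y^k\ge\xi y^k,\qquad \phi(z^k+\alpha d^k;\rho_{k+1})-\phi(z^k;\rho_{k+1})\le\sigma\alpha\,\pi(z^k,d^k;\rho_{k+1}). \tag{3.3}$$

Set $x^{k+1}=x^k+\alpha_kd_x^k$ and $y^{k+1}=\max\{y^k+\alpha_kd_y^k,\,-g(x^{k+1})\}$.

**Step 6** Choose $u^{k+1}$ such that

$$\gamma_1\mu\le y_i^{k+1}u_i^{k+1}\le\gamma_2\mu\quad\text{for all } i. \tag{3.4}$$

**Step 7** Stop if $z^{k+1}$ satisfies the KKT conditions of (1.2). Otherwise increase $k$ by one and return to Step 2.

Steps 4 and 6 retain only the properties that we use. The penalty increase in [9] is $\rho_{k+1}=\max\{\omega_k/(\tau\Delta_k),\,2\rho_k\}$, which is an instance of Step 4. Each branch of the dual update in [9] enforces (3.4) by its definition. The estimate $v^k$ maintained there does not affect $z^k$ or $\rho_k$, and is omitted.

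The maximum in Step 5 can only raise a slack variable, and when it does, it sets the corresponding residual to zero. It therefore increases neither $b$ nor $\|r\|$. Hence

$$g^{k+1}+y^{k+1}\ge0,\qquad \phi(z^{k+1};\rho_{k+1})\le\phi(z^k;\rho_{k+1})+\sigma\alpha_k\,\pi(z^k,d^k;\rho_{k+1}). \tag{3.5}$$

## 4. The global convergence

Throughout this section, $\mu>0$ is fixed and Algorithm 3.1 generates an infinite sequence. We consider only $k\ge1$, so that (3.4) and the first inequality of (3.5) hold at the current iterate. The following is [9, Assumption 4.1], with one derivative in place of two.

**Assumption 4.1**

*(1) The functions $f$, $g$ and $h$ are continuously differentiable on $\Re^n$.*

*(2) The sequence $\{x^k\}$ is bounded.*

*(3) The sequence $\{B_k\}$ is bounded, and there is a $\beta>0$ such that, for all $k$,*

$$s^TB_ks+\frac1{\gamma_2\mu}\sum_{i:\,g_i^k=0}\big(u_i^k(\nabla g_i^k)^Ts\big)^2\ge\beta\|s\|^2\quad\text{whenever }(\nabla h^k)^Ts=0. \tag{4.1}$$

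*(4) The steps $d_p^k$ satisfy (2.1) with $\kappa_1$ and $\kappa_2$ independent of $k$.*

The first lemma contains all the bounds that we need.

**Lemma 4.2** *Under Assumption 4.1, the sequences $\{z^k\}$, $\{W_k\}$ and $\{d^k\}$ are bounded, and there is a constant $C>0$ such that, for all $k\ge1$,*

$$\|p^k\|\le C\|r^k\|,\qquad \|t^k\|^2\le C\,(t^k)^TW_kt^k,\qquad \omega_k\le C\|r^k\|. \tag{4.2}$$

*Proof.* We drop the index $k$. By Assumption 4.1 and (3.4), the quantities $g$, $h$, $R$, $a$ and $W$ are bounded. The first inequality of (4.2) is then immediate from (2.1).

Since $\Delta\le\|r\|$, (2.1) also gives $\|Ar\|\le\|r\|/\sqrt{\kappa_1}$. The lower block of $Ar$ is $Y(g+y)$, so

$$\|r\|^2=r^T(g,h)+e^TY(g+y)\le\Big(\|(g,h)\|+\sqrt{m_I/\kappa_1}\Big)\|r\|. \tag{4.3}$$

Thus $r$ is bounded, and so are $y$ and $p$.

Write $t=(t_x,t_y)$. The equation $A^Tt=0$ says that $\nabla h^Tt_x=0$ and $y_i(t_y)_i=-\nabla g_i^Tt_x$. By (3.4) and (4.1),

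$$t^TWt=t_x^TBt_x+\sum_{i=1}^{m_I}\frac{(u_i\nabla g_i^Tt_x)^2}{y_iu_i}\ge\beta\|t_x\|^2 .$$

Consequently,

$$\gamma_1\mu\|t_y\|^2\le t^TWt-t_x^TBt_x\le(1+\|B\|/\beta)\,t^TWt.$$

These two estimates give the second inequality of (4.2).

Finally, multiplying the first equation of (2.3) by $t^T$ yields

$$t^TWt=-t^T(a+Wp).$$

Hence $\|t\|\le C\|a+Wp\|$, so $t$ and $d=P(p+t)$ are bounded. The same identity gives

$$\omega=a^Tp-t^TWp-\tfrac12t^TWt\le(\|a\|+\|W\|\|t\|)\,\|p\|.$$

This proves the last inequality of (4.2), after enlarging $C$. □

The second lemma identifies the limit points at which the relative reduction of the residual vanishes.

**Lemma 4.3** *Under Assumption 4.1, suppose that along some subsequence $x^k\to x^*$, $r^k\ne0$ and $\Delta_k/\|r^k\|\to0$. Then $x^*$ is an infeasible stationary point or a singular Fritz-John point of (1.1).*

*Proof.* Let $w^k=r^k/\|r^k\|$. By (2.1), $\kappa_1\|A_kw^k\|^2\le\Delta_k/\|r^k\|\to0$. Pass to a further subsequence on which $y^k\to y^*\ge0$ and $w^k\to(u,v)$, and put $\nu=\|r^*\|$. Then $(u,v)$ is a unit vector, $u\ge0$ by (3.5), and

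$$\nabla g^*u+\nabla h^*v=0,\qquad Y^*u=0,\qquad (g^*+y^*,\,h^*)=\nu(u,v).$$

Thus $g^*=\nu u-y^*$ is the difference of two nonnegative vectors with disjoint supports. It follows that $(g^*_+,h^*)=\nu(u,v)$.

If $\nu>0$, then $x^*$ is an infeasible stationary point. If $\nu=0$, then $x^*$ is feasible and $u_ig_i^*=-u_iy_i^*=0$ for all $i$, so $x^*$ is a singular Fritz-John point. □

We can now prove [9, Theorem 4.9].

**Theorem 4.4** *Let $\mu>0$, and let $\{x^k\}$ be an infinite sequence generated by Algorithm 3.1. Under Assumption 4.1, at least one of the following holds.*

*(1) The parameter $\rho_k$ is constant for all large $k$, and every limit point of $\{x^k\}$ is a KKT point of (1.2).*

*(2) Some limit point of $\{x^k\}$ is an infeasible stationary point or a singular Fritz-John point of (1.1).*

*Proof.* Suppose first that the penalty parameter is increased infinitely often. Then $\rho_k\to\infty$. At each increase (3.2) fails for $\rho=\rho_k$, so by (4.2),

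$$0\le\tau\rho_k\Delta_k<\omega_k\le C\|r^k\|.$$

Along these iterations, therefore, $r^k\ne0$ and $\Delta_k/\|r^k\|\to0$. Lemma 4.3, applied to a convergent subsequence, gives (2).

Suppose now that $\rho_k=\rho$ for all large $k$. It suffices to show that every limit point is of one of the three kinds named in the theorem. Write $\phi=\phi(\cdot\,;\rho)$ and $\pi_k=\pi(z^k,d^k;\rho)$. For large $k$, (3.1) and (4.2) give

$$\pi_k\le-(1-\tau)\rho\Delta_k-\|t^k\|^2/(2C)\le0, \tag{4.4}$$

so $\phi(z^k)$ is eventually nonincreasing by (3.5). Since $\{z^k\}$ is bounded, each of the terms $f(x^k)$, $-\mu\ln y_i^k$ and $\rho\|r^k\|$ of $\phi(z^k)$ is bounded below. This has two consequences. First, $\phi(z^k)$ converges, so $\alpha_k\pi_k\to0$ by (3.5). Second, each $-\mu\ln y_i^k$ is bounded above, so $\{y^k\}$ is componentwise bounded away from zero.

Let $x^*$ be any limit point. From now on we work along a subsequence on which $(z^k,d^k)\to(z^*,d^*)$ with $z^*=(x^*,y^*)$. Then $y^*>0$ and $\pi_k\to\pi^*:=\pi(z^*,d^*;\rho)\le0$.

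We claim that $\pi^*=0$. The differentiability of $b$ and $r$ and the convexity of the norm give

$$\phi(z^*+\alpha d^*)-\phi(z^*)\le\alpha\pi^*+o(\alpha)\qquad(\alpha\downarrow0).$$

If $\pi^*<0$, then, since $\sigma,\xi<1$, some fixed $\alpha\in(0,1]$ satisfies both conditions in (3.3) strictly at $(z^*,d^*)$. By continuity it satisfies them at $(z^k,d^k)$ for large $k$. Then $\alpha_k\ge\alpha$ by maximality, which contradicts $\alpha_k\pi_k\to0$. This proves the claim, and (4.4) now yields $\Delta_k\to0$ and $t^k\to0$.

If $r^*\ne0$, then Lemma 4.3 applies to $x^*$.

If $r^*=0$, then $g^*=-y^*<0$ and $h^*=0$. Moreover $p^k\to0$ by (4.2), so $a^k+A_k\lambda^k\to0$ by (2.3). Divide this relation by $\|(1,\lambda^k)\|\ge1$, and let $(\theta,u,v)$ be a limit point of the unit vectors $(1,\lambda^k)/\|(1,\lambda^k)\|$. We obtain $\theta\ge0$ and

$$\theta\nabla f^*+\nabla g^*u+\nabla h^*v=0,\qquad Y^*u=\theta\mu e.$$

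If $\theta>0$, then $x^*$ is a KKT point of (1.2) with multipliers $(u,v)/\theta$. If $\theta=0$, then $u=0$ and $v\ne0$, so $x^*$ is a singular Fritz-John point. □

The following remark is not needed for the theorem. It shows that the result does not hinge on the shortcut (4.3).

**Remark 4.5** Inequality (4.3) uses the uniformity of $\kappa_1$ in Assumption 4.1(4). Suppose instead that $\kappa_1,\kappa_2>0$ may vary with $k$, and that $1/\kappa_1$ and $\kappa_2$ are only known to be bounded if $\{y^k\}$ is. Theorem 4.4 still holds, because the slacks can then be bounded by the following short form of the argument of [2].

The curvature estimate in Lemma 4.2 does not use (2.1), and $\Delta_k\ge0$. Hence $\pi(z^k,d^k;\rho_{k+1})\le0$ by (3.1). Since $y_i^k\le\|r^k\|+\|g^k\|$ and the logarithm grows sublinearly, there is a constant $c$ such that

$$\tilde b_k:=b(z^k)+\tfrac12\rho_0\|r^k\|+c\ge0\quad\text{for all }k.$$

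The numbers $\tilde\rho_k=\rho_k-\tfrac12\rho_0$ are positive and nondecreasing. Dividing the merit inequality in (3.5) by $\tilde\rho_{k+1}$ gives, for $k\ge1$,

$$\tilde b_{k+1}/\tilde\rho_{k+1}+\|r^{k+1}\|\le\tilde b_k/\tilde\rho_{k+1}+\|r^k\|\le\tilde b_k/\tilde\rho_k+\|r^k\|.$$

Thus $\{r^k\}$ and $\{y^k\}$ are bounded, and Assumption 4.1(4) is recovered.

## 5. Conclusion

Under Assumption 4.1, the global convergence theorem of Liu and Yuan follows from the three bounds in (4.2) and compactness. Infinitely many increases of the penalty parameter force the relative reduction of the residual to vanish along a subsequence, which gives an infeasible stationary point or a singular Fritz-John point. If the parameter settles, the line search forces the predicted decrease to vanish at every limit point, and each such point is stationary in one of the three senses. Only first derivatives of the problem functions are used.
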